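# Sharp Lower Bounds on the Exceptional Set in Low-Rank Matrix Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gradient descent on the complex Grassmann manifold finds the best rank-$r$ approximation of an $n\times p$ matrix ($r<p\le n$, $\sigma_r>\sigma_{r+1}$) unless it starts in an exceptional set of measure zero. We determine how far this set can be reduced, measuring a set by the probability of falling within $\varepsilon$ of it. Among searches that deform the starting subspace continuously and are required to converge locally uniformly, none improves on gradient descent to leading order as $\varepsilon\to0$, or by more than a factor 8 at any $\varepsilon$. For matrices with prescribed singular values and uniformly random singular vectors, every algorithm returning an $n\times r$ factor is within $\varepsilon$ of a failure or a discontinuity with probability at least $(\Gamma-o(1))\varepsilon^2$, for an explicit constant $\Gamma$. Gradient descent from a uniform start attains $\Gamma$ if and only if the matrix is square. One multiplication by the matrix before the descent attains it in all cases.**

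## I. Introduction

Suppose that the best rank-$r$ approximation of a matrix is sought by moving an $r$-dimensional subspace downhill. Pitaval, Dai and Tirkkonen [1] proved that ideal gradient descent succeeds from every start outside a null set $\mathcal B$, which consists of the subspaces at maximal Fubini–Study distance from the optimum. We ask whether another method can have a smaller exceptional set.

Null sets can differ greatly in their effect. A start close to $\mathcal B$ converges late, and a small change of the data turns it into a failure. The relevant size is therefore the probability of being within $\varepsilon$ of the exceptional set. Earlier work bearing on this quantity falls into four groups.

*Convergence:* The theorem of [1] extends a rank-one result of [2], and the same flow was analyzed as Oja's flow in [3]. Rates for finite steps are given in [4], and almost sure avoidance of saddles in [5]. These results concern particular methods.

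*Topological Obstructions:* A continuous flow on a closed manifold has no globally asymptotically stable equilibrium [6]. Continuous canonical choices of frames are often impossible [7], and a nonzero Chern class limits the Sobolev regularity of frames [8]. Such results show that an exceptional set exists.

*Conditioning:* The probability of being near a given algebraic set of ill-posed inputs is estimated in [9], and on Grassmann manifolds in [10]. The condition number of a singular subspace is computed in [11].

*Volume Minimization:* Complex subvarieties of Kähler manifolds minimize mass in their homology class [12, 5.4.19]. Volume bounds obtained by counting forced intersections appear in [13], [14]. For projective spaces, which correspond to $r=1$, sharp bounds on neighborhoods follow from Gromov's waist method [14], [15].

In this paper, we prove lower bounds for arbitrary closed exceptional sets and any rank, with leading constants attained by gradient descent. Theorem 1 treats starting subspaces. Theorems 2 and 3 treat input matrices, where the optimal constant is

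$$\Gamma=\sum_{i\le r<j\le p}\frac{\sigma_i^2+\sigma_j^2}{(\sigma_i^2-\sigma_j^2)^2}. \tag{1}$$

The largest term of (1) is a squared condition number of the kind found in [11]. To our knowledge, the optimality of (1) over all algorithms is new, as is the bound of order $r(n-r)\varepsilon^2$ with an absolute constant in higher rank.

The proof exhibits families of two-dimensional spheres that every exceptional set must meet. The families are mutually orthogonal, so their contributions add. The use of forced intersections follows [13], [14]. The device that removes the unrectifiable part of a set is a localized projection argument, as in [16], [17].

## II. Preliminaries on Manifolds

Throughout, $1\le r<p\le n$ and $d=r(n-r)$. Let $\mathcal V_{n,r}$ be the set of complex $n\times r$ matrices with orthonormal columns, and $\mathcal G_{n,r}$ the Grassmann manifold of their column spaces $[U]$. A tangent vector at $[U]$ has the form $U_\perp B$ and length $\|B\|_F$. The geodesic distance is the Euclidean norm of the vector of principal angles. The largest principal angle $\theta_{\max}$ is also a metric, and it is bounded by both the geodesic and the Fubini–Study distance.

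On a compact homogeneous space, $\mu$ denotes the invariant probability measure. We write $E^\varepsilon$ for the set of points at geodesic distance at most $\varepsilon$ from $E$.

Let $q=\min(r,n-r)$. The squared cosines $x_1\le\dots\le x_q$ of the $q$ largest principal angles between a fixed and a uniformly random subspace have density proportional to

$$\prod_l(1-x_l)^{|n-2r|}\prod_{l<l'}(x_l-x_{l'})^2, \tag{2}$$

and the remaining angles vanish [18]. Rescaling the variables $1-x_l$ by $1-t$ gives

$$\Pr\{\cos^2\theta_{\max}>t\}=(1-t)^{d},\qquad 0\le t\le1. \tag{3}$$

A *pencil* is the set of $r$-dimensional subspaces that contain a given subspace of dimension $r-1$ and lie in a given subspace of dimension $r+1$ containing it. It is a round two-sphere of area $\pi$.

The top exterior power of the tautological bundle restricts on a pencil to the Hopf line bundle, which is nontrivial. Homotopic maps pull back isomorphic bundles, so we have the following standard fact.

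**Fact.** *If $s:S^2\to\mathcal G_{n,r}$ is homotopic to the inclusion of a pencil, then the subspaces $s(z)$ have no basis depending continuously on $z$. In particular, $s$ is not homotopic to a constant.*

Given a family of spheres in a manifold, call a closed set *unavoidable* if it meets the image of every continuous map homotopic to the inclusion of one of them.

## III. Searches and Their Exceptional Sets

### A. Gradient Descent

Let $A\in\mathbb C^{n\times p}$ have singular values $\sigma_1\ge\dots\ge\sigma_p$, and set $\sigma_j=0$ for $j>p$. Assume $\delta=\sigma_r^2-\sigma_{r+1}^2>0$. Let $U_{\rm opt}$ and $V_{\rm opt}$ contain the first $r$ left and right singular vectors. The ideal descent of [1] for $f(U)=\|A-UU^HA\|_F^2$ is

$$\dot U=(I-UU^H)AA^HU,\qquad U(0)=U_0. \tag{4}$$

Its solution satisfies $[U(t)]=[e^{tAA^H}U_0]$. Hence the set

$$\mathcal B=\{[U]:\det(U_{\rm opt}^HU)=0\}$$

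is invariant.

In the basis of left singular vectors, a subspace outside $\mathcal B$ is the graph of a matrix $X$ with $\|X\|_2=\tan\theta_{\max}$, the angle being taken to $[U_{\rm opt}]$. The flow sends $X$ to $e^{t\Lambda_2}Xe^{-t\Lambda_1}$, where $\Lambda_1,\Lambda_2$ are the diagonal blocks of $AA^H$. Therefore

$$\tan\theta_{\max}(t)\le e^{-\delta t}\tan\theta_{\max}(0). \tag{5}$$

The distance from $[U]$ to $\mathcal B$ is $\pi/2-\theta_{\max}$. The triangle inequality for $\theta_{\max}$ gives the lower bound, and rotating one principal vector attains it. By (3),

$$\mu(\mathcal B^\varepsilon)=1-\cos^{2d}\varepsilon\le d\varepsilon^2,\qquad 0\le\varepsilon\le\pi/2. \tag{6}$$

### B. Continuous Searches

Fix $A$. A *continuous search* is a family of continuous maps $\Phi_t:\mathcal G_{n,r}\to\mathcal G_{n,r}$, in discrete or continuous time, each homotopic to the identity. Here $\Phi_t$ sends the start to the iterate at time $t$, and it may depend on $A$ in any way.

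The definition covers all flows of Lipschitz vector fields. It also covers all iterations that apply a globally defined continuous retraction to a tangent vector depending continuously on the past iterates, since shrinking the steps provides the homotopy. Continuous preconditioning, momentum and step-size rules are thus included.

A start is *safe* if $\Phi_t\to[U_{\rm opt}]$ uniformly on a neighborhood of it. The *exceptional set* is the closed set of all other starts. For an autonomous search with an asymptotically stable optimum, it is exactly the set of starts that do not converge to the optimum. For (4) it is $\mathcal B$.

### C. Factorization Algorithms

A *factorization algorithm* is any map $A\mapsto U(A)\in\mathbb C^{n\times r}$, possibly defined only for some matrices. Nothing is assumed about its cost or its use of branching.

A matrix is *safe* if it has a neighborhood on which $\sigma_r>\sigma_{r+1}$, the map $U$ is defined and continuous, and $\det(U_{\rm opt}^HU)\ne0$. The last condition is much weaker than optimality of the output. Let $\rho(A)$ be the Frobenius distance from $A$ to the closed set of matrices that are not safe.

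## IV. Optimality Results

The results rest on two geometric lemmas, proved in Appendices A and B.

**Lemma 1.** *Let $G$ be a compact Lie group, $T$ a closed subgroup, and $Y=G/T$ with an invariant Riemannian metric. Let $K_1,\dots,K_N$ be closed subgroups containing $T$ such that each $K_\alpha/T$ is a two-sphere, of area $\pi/\gamma_\alpha$. Assume that their tangent planes at the base point are mutually orthogonal, and put $\gamma=\sum_\alpha\gamma_\alpha$. If $E\subset Y$ is unavoidable for the spheres $gK_\alpha/T$, then*

*(a)* $\displaystyle\liminf_{\varepsilon\to0}\mu(E^\varepsilon)/\varepsilon^2\ge\gamma$;

*(b)* $\displaystyle\mu(E^\varepsilon)\ge\min\Big\{\frac14,\frac{\gamma\varepsilon^2}{4\log(10N)}\Big\}$ *for all $\varepsilon>0$.*

**Lemma 2.** *If a closed set $E\subset\mathcal G_{n,r}$ meets every pencil, then $\mu(E^\varepsilon)\ge d\varepsilon^2/(7+d\varepsilon^2)$ for all $\varepsilon>0$.*

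### A. Exceptional Starting Points

**Theorem 1.** *Let $\sigma_r>\sigma_{r+1}$. The exceptional set $E$ of any continuous search satisfies*

$$\liminf_{\varepsilon\to0}\frac{\mu(E^\varepsilon)}{\varepsilon^2}\ \ge\ r(n-r)=\lim_{\varepsilon\to0}\frac{\mu(\mathcal B^\varepsilon)}{\varepsilon^2}, \tag{7}$$

*and for every $\varepsilon>0$,*

$$\mu(E^\varepsilon)\ \ge\ \frac{d\varepsilon^2}{7+d\varepsilon^2}\ \ge\ \frac18\,\mu(\mathcal B^\varepsilon). \tag{8}$$

*Proof:* Suppose that a continuous map $s:S^2\to\mathcal G_{n,r}$ misses $E$. By compactness, $\Phi_t\circ s$ lies in a contractible ball around the optimum for large $t$. Thus $s$ is homotopic to a constant, and the Fact shows that $E$ is unavoidable for pencils. Lemma 2 and (6) give (8).

For (7), let $G$ be the unitary group $\mathcal U_n$ and $T$ its diagonal subgroup. Give $Y=G/T$ the metric $\frac12\|\Xi\|_F^2$ on skew-Hermitian matrices $\Xi$ with zero diagonal. For $i\le r<j$, let $K_{ij}$ be generated by $T$ and the unitary matrices acting on coordinates $i,j$. The $d$ spheres $K_{ij}/T$ have orthogonal tangent planes.

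Taking the span of the first $r$ columns defines a map $Y\to\mathcal G_{n,r}$. It is 1-Lipschitz, preserves $\mu$, and sends each $gK_{ij}/T$ isometrically onto a pencil. The preimage of $E$ is therefore unavoidable, and its $\varepsilon$-neighborhood is mapped into $E^\varepsilon$. Lemma 1(a), with every $\gamma_\alpha=1$, gives the inequality in (7). The equality is (6). ∎

### B. Exceptional Matrices

**Theorem 2.** *Let $\Sigma$ be $n\times p$ diagonal with entries $\sigma_1\ge\dots\ge\sigma_p\ge0$ and $\sigma_r>\sigma_{r+1}$. Let $A=Q\Sigma Z^H$, with $Q\in\mathcal U_n$ and $Z\in\mathcal U_p$ independent and uniform. Every factorization algorithm satisfies*

$$\liminf_{\varepsilon\to0}\frac{\Pr\{\rho(A)\le\varepsilon\}}{\varepsilon^2}\ge\Gamma, \tag{9}$$

*and for every $\varepsilon>0$,*

$$\Pr\{\rho(A)\le\varepsilon\}\ge\min\Big\{\frac14,\ \frac{\Gamma\varepsilon^2}{4\log(20\,r(p-r))}\Big\}. \tag{10}$$

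*Proof:* Take $G=\mathcal U_n\times\mathcal U_p$ and

$$T=\{(D\oplus I_{n-p},D):D\text{ diagonal unitary}\}.$$

The map $\Theta(Q,Z)=Q\Sigma Z^H$ is well defined on $Y=G/T$ and carries $\mu$ to the law of $A$.

*The spheres.* Let $\alpha=(i,j,\eta)$ with $i\le r<j\le p$ and $\eta=\pm1$, and put $J={\rm diag}(1,\eta)$. Consider the pairs $(g,JgJ)$, $g\in SU(2)$, acting on coordinates $i,j$ in both factors. They form a group normalized by $T$, and such a pair lies in $T$ exactly when $g$ is diagonal. The product $K_\alpha$ of this group with $T$ is thus a closed subgroup, and $K_\alpha/T$ is a two-sphere.

On this sphere, $\Theta$ changes only the block of $\Sigma$ in rows and columns $i,j$. With $x$ the first column of $g$, that block becomes

$$g\,{\rm diag}(\sigma_i,\sigma_j)\,Jg^HJ=\big[\eta\sigma_jI+(\sigma_i-\eta\sigma_j)\,xx^H\big]J. \tag{11}$$

The matrices $xx^H$ form a round sphere of area $2\pi$. Hence $\Theta$ embeds $K_\alpha/T$ as a sphere of area $2\pi(\sigma_i-\eta\sigma_j)^2$.

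Its tangent plane at $\Sigma$ consists of the matrices $\Delta$ supported on the entries $(i,j)$ and $(j,i)$ with $\Delta_{ij}=\eta\overline{\Delta_{ji}}$. These $2r(p-r)$ planes are mutually orthogonal for the real Frobenius inner product.

*The metric.* Let $\mathfrak v$ be the sum of the tangent planes of the spheres $K_\alpha/T$ at the base point of $Y$. Then $\mathfrak v$ is $T$-invariant, and $d\Theta$ is injective on it. Define

$$\|v\|^2=\|d\Theta(v)\|_F^2+{\rm dist}(v,\mathfrak v)^2,$$

where the distance is taken in any $T$-invariant inner product. This form is positive definite and $T$-invariant, so it defines an invariant metric on $Y$.

In this metric $\Theta$ is 1-Lipschitz and $d\Theta$ is isometric on $\mathfrak v$. The spheres therefore satisfy the hypotheses of Lemma 1, with

$$\gamma=\sum_{i\le r<j\le p}\Big[\frac1{2(\sigma_i-\sigma_j)^2}+\frac1{2(\sigma_i+\sigma_j)^2}\Big]=\Gamma .$$

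*The obstruction.* Let $E\subset Y$ be the preimage of the matrices that are not safe. The optimal subspace of $\Theta(Q,Z)$ is spanned by the first $r$ columns of $Q$. This assignment sends each translate of $K_\alpha/T$ homeomorphically onto a pencil.

Outside $E$, the columns of $U_{\rm opt}U_{\rm opt}^HU(A)$ form a continuous basis of the optimal subspace. By the Fact, $E$ is unavoidable. Since $\rho\circ\Theta\le\varepsilon$ on $E^\varepsilon$, Lemma 1 gives (9) and (10). ∎

We now compare (9) with the algorithm that returns the limit of (4). The second initialization below is that of the randomized range finder [19].

**Theorem 3.** *Fix $A$ with $\sigma_r>\sigma_{r+1}$. In each case below, the random matrix is drawn once and held fixed when $A$ is perturbed.*

*(a) If $U_0$ is uniform on $\mathcal V_{n,r}$, as in [1], then*

$$\lim_{\varepsilon\to0}\frac{\Pr\{\rho(A)\le\varepsilon\}}{\varepsilon^2}=\Gamma+(n-p)\sum_{i\le r}\sigma_i^{-2}.$$

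*(b) If $U_0$ is the orthonormal polar factor of $AW_0$, with $W_0$ uniform on $\mathcal V_{p,r}$, then the limit equals $\Gamma$.*

The proof is in Appendix C.

By Fatou's lemma, (9) also holds for randomized algorithms, provided $\rho$ is jointly measurable in the matrix and the random seed. A worst case over singular vectors is at least the average. Thus, for each spectrum with a gap, $\Gamma$ is the exact minimax constant over such algorithms.

The uniform start is optimal precisely when $n=p$. For a matrix of rank $r$, its constant exceeds the optimum by the factor $(n-r)/(p-r)$.

## V. Discussions

### A. Finite Running Time

Lemma 2 also limits what a search can achieve in finite time.

**Corollary 1.** *Let $\Phi:\mathcal G_{n,r}\to\mathcal G_{n,r}$ be homotopic to the identity and $L$-Lipschitz. From a uniform start, its output has a principal angle of at least $\pi/4$ to the optimum with probability at least $d/(d+12L^2)$.*

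*Proof:* The set $\mathcal B$ is unavoidable, by the proof of Theorem 1. Hence $E=\Phi^{-1}(\mathcal B)$ meets every pencil. For $\varepsilon=\pi/(4L)$, the map $\Phi$ sends $E^\varepsilon$ into $\mathcal B^{\pi/4}$. Apply Lemma 2 and use $112/\pi^2<12$. ∎

Suppose that $AA^H$ has exactly two distinct eigenvalues. The time-$t$ map of (4) is then Lipschitz with constant

$$L=\|e^{tAA^H}\|_2\,\|e^{-tAA^H}\|_2=e^{\delta t}.$$

By (3) and (5), the probability in Corollary 1 is at most $\min(1,d/L^2)$ for this map. For such matrices, gradient descent is therefore within a factor 13 of every search with the same Lipschitz bound, at all times and in all dimensions.

### B. Real Matrices

On the real Grassmann manifold, pencils are circles and the relevant order is $\varepsilon$. Let $m_k$ be the mean absolute value of one coordinate of a uniform unit vector in $\mathbb R^k$, and put $\kappa=2/(\pi m_rm_{n-r})$. The following is proved in Appendix D.

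**Proposition 1.** *For every continuous search on the real Grassmann manifold and every $\varepsilon>0$, a uniform start is within $\varepsilon$ of the exceptional set, in the metric $\theta_{\max}$, with probability at least $1-e^{-\kappa\varepsilon}$.*

The volume of the real hypersurface $\mathcal B$ is $\kappa/2$ times that of the manifold [20]. Distance to $\mathcal B$ is the same in the geodesic metric and in $\theta_{\max}$. The probability for gradient descent is thus $\kappa\varepsilon+o(\varepsilon)$, which is again optimal to leading order.

### C. Scope of the Bounds

Locally uniform convergence cannot be replaced by pointwise convergence in Theorem 1. Let $M$ be the upper nilpotent Jordan block in the basis of left singular vectors. The Plücker coordinates of $e^{tM}U_0$ are polynomials in $t$, so $[e^{tM}U_0]$ has a limit. The limit is $M$-invariant and hence equals $[U_{\rm opt}]$. This flow converges from every start, although its equilibrium is unstable.

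Theorem 2 concerns algorithms that return a factor with $r$ columns, as (4) does. It does not apply to the projector or the truncated matrix alone, which are continuous wherever $\sigma_r>\sigma_{r+1}$. The constants in (7) and (9) are sharp. We do not claim that the factor 8 in (8) or the logarithm in (10) is necessary.

## VI. Conclusion

To leading order, the exceptional set in [1] is the smallest that a continuous search on the Grassmann manifold can have. Among all algorithms that return a factor, the leading constant can be lowered only when $n>p$, and starting the descent in the range of the matrix achieves the whole gain.

## Appendix

### A. Proof of Lemma 1(a)

Write $\dim Y=m+2$. If $m=0$, each component of $Y$ is one of the spheres and contains a point of $E$, so the claim is immediate. Let $m\ge1$, and let $\mathcal H^m$ denote Hausdorff measure.

Besides the area and coarea formulas, we use three standard results from [12, §§3.2–3.3].

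1. A Borel set of finite $\mathcal H^m$ measure splits into a countably $m$-rectifiable and a purely $m$-unrectifiable Borel set.
2. (Besicovitch–Federer.) A purely $m$-unrectifiable Borel set of finite $\mathcal H^m$ measure in Euclidean space has a null projection onto almost every $m$-plane.
3. If $C\subset\mathbb R^{m+2}$ is a Lipschitz image of a compact subset of $\mathbb R^m$, then ${\rm vol}(C^\varepsilon)/(\pi\varepsilon^2)\to\mathcal H^m(C)$.

We may assume that the lower limit in (a) is finite. A maximal $\varepsilon$-separated subset of $E$ has $O({\rm vol}(E^\varepsilon)/\varepsilon^{m+2})$ points, and the $\varepsilon$-balls around them cover $E$. Hence $\mathcal H^m(E)<\infty$. Write $E=R\cup S$, with $R$ rectifiable and $S$ purely unrectifiable.

*Step 1: Jacobians.* Let $\Pi_\alpha:Y\to Y_\alpha=G/K_\alpha$ be the projection, and give $Y_\alpha$ an invariant metric. By homogeneity, the normal Jacobian of $\Pi_\alpha$ is constant. Scale the metric on $Y_\alpha$ to make it 1. The coarea formula then gives

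$${\rm vol}(Y_\alpha)=\gamma_\alpha\,{\rm vol}(Y)/\pi. \tag{12}$$

Let $\tau$ be an $m$-plane tangent to $Y$, with orthonormal normal vectors $\nu_1,\nu_2$. Let $P_\alpha$ be the orthogonal projection onto the tangent plane of the fiber of $\Pi_\alpha$.

The Jacobian $J_\tau\Pi_\alpha$ is the absolute determinant of the projection of $\tau$ onto the orthogonal complement of that plane. Passing to complements, it equals $|P_\alpha\nu_1\wedge P_\alpha\nu_2|$. The fibers are mutually orthogonal, so

$$\sum_\alpha J_\tau\Pi_\alpha\le\frac12\sum_\alpha\big(|P_\alpha\nu_1|^2+|P_\alpha\nu_2|^2\big)\le1. \tag{13}$$

*Step 2: Removing the unrectifiable part.* We claim that for each $\alpha$,

$${\rm vol}(Y_\alpha)\le\int_RJ_\tau\Pi_\alpha\,d\mathcal H^m, \tag{14}$$

where $\tau$ is the approximate tangent plane of $R$.

Fix $\zeta>0$. Cover $Y$ by finitely many charts in which $\Pi_\alpha$ is a coordinate projection. By inner regularity, there are finitely many disjoint compact sets $S_l\subset S$, each inside one chart, with $\mathcal H^m(S\setminus\bigcup_lS_l)<\zeta$. Choose smooth cutoffs $\chi_l$ equal to 1 on $S_l$, with disjoint compact supports inside these charts.

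On the support of $\chi_l$, define in coordinates

$$\psi(x)=x+\chi_l(x)(O_lx-x),$$

where $O_l$ is a rotation. Let $\psi$ be the identity elsewhere. By result 2, the $O_l$ can be chosen arbitrarily close to the identity so that every $\Pi_\alpha\psi(S_l)$ is null. Then $\psi$ is a diffeomorphism, homotopic to the identity and arbitrarily close to it in $C^1$.

For each $y\in Y_\alpha$, the sphere $\psi^{-1}(\Pi_\alpha^{-1}(y))$ is homotopic to a fiber and therefore meets $E$. Thus $\Pi_\alpha\psi(E)=Y_\alpha$, and the area formula yields

$${\rm vol}(Y_\alpha)\le\int_RJ_\tau(\Pi_\alpha\psi)\,d\mathcal H^m+{\rm Lip}(\Pi_\alpha\psi)^m\,\zeta .$$

Let $\psi$ tend to the identity in $C^1$, and then let $\zeta\to0$. This proves (14).

*Step 3: Neighborhoods.* Summing (14) and using (12) and (13) gives

$$\mathcal H^m(R)\ge\gamma\,{\rm vol}(Y)/\pi.$$

Up to measure $\zeta$, the set $R$ is a finite disjoint union of Lipschitz images of compact subsets of $\mathbb R^m$, each inside a chart of distortion at most $1+\zeta$. Their $\varepsilon$-neighborhoods are disjoint for small $\varepsilon$. Applying result 3 in each chart and letting $\zeta\to0$, we obtain

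$$\liminf_{\varepsilon\to0}\frac{{\rm vol}(E^\varepsilon)}{\pi\varepsilon^2}\ge\mathcal H^m(R).$$

The last two displays prove (a). ∎

### B. Proofs of Lemma 2 and Lemma 1(b)

In both proofs, put

$$h={\rm dist}(\cdot,E),\qquad u=\max(\varepsilon-h,0),\qquad P=\mu\{h<\varepsilon\}\le\mu(E^\varepsilon).$$

Almost everywhere, $u$ is differentiable and $|\nabla u|\le\mathbf 1_{\{h<\varepsilon\}}$.

Each sphere $\ell$ under consideration is homogeneous, hence round, and it meets $E$. Let its area be $\pi/c$, and let $a_\ell$ be the fraction of it on which $h<\varepsilon$. Let $v$ be the decreasing rearrangement of $u|_\ell$ on $[0,1]$. Then $v$ is continuous and locally Lipschitz on $(0,1)$. Moreover $v(0)=\varepsilon$, and $v(a_\ell)=0$ if $a_\ell<1$.

A cap of radius $s$ has area fraction $\sin^2(s\sqrt c)$. The Pólya–Szegő inequality on the sphere [21, Ch. 7] therefore reads

$$I_k(\ell):=\frac{c}{\pi}\int_\ell|\nabla_\ell u|^k\ \ge\ \int_0^1\big(4c\,x(1-x)\big)^{k/2}|v'(x)|^k\,dx,\qquad k\ge1, \tag{15}$$

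where $\nabla_\ell$ is the gradient along $\ell$.

A uniform point on a uniformly translated sphere has law $\mu$. In particular, $\mathbb E\,a_\ell=P$.

*Proof of Lemma 2:* Here $c=1$. Choose a uniform pencil and a uniform point $[U]$ on it. Conditionally on $[U]$, invariance shows that the tangent plane of the pencil is the complex span of $U_\perp ba^H$, with independent uniform unit vectors $a\in\mathbb C^r$ and $b\in\mathbb C^{n-r}$.

If $\nabla u=U_\perp B$, then $|\nabla_\ell u|=|b^HBa|$. The fourth moments of uniform unit vectors give

$$\mathbb E|b^HBa|^4=\frac{2\,(\|B\|_F^4+\|B^HB\|_F^2)}{(n-r)(n-r+1)\,r(r+1)}\le\frac{4\|B\|_F^4}{d^2}.$$

Hence $\mathbb E\,I_4(\ell)\le4P/d^2$.

Let $\beta=\int_0^1(y(1-y))^{-2/3}dy<5.4$. The substitution $x=a_\ell y$ gives

$$\int_0^{a_\ell}(x(1-x))^{-2/3}dx\le\beta a_\ell^{1/3}.$$

When $a_\ell<1$, Hölder's inequality and (15) imply

$$\varepsilon=\int_0^{a_\ell}|v'|\,dx\le\Big(\frac{I_4(\ell)}{16}\Big)^{1/4}\big(\beta a_\ell^{1/3}\big)^{3/4}.$$

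Thus $\varepsilon^2\le\frac14\beta^{3/2}\sqrt{a_\ell I_4(\ell)}$. The event $a_\ell<1$ has probability at least $1-P$. Taking expectations and using Cauchy–Schwarz,

$$\varepsilon^2(1-P)\le\frac{\beta^{3/2}}4\sqrt{P\cdot\frac{4P}{d^2}}\le\frac{7P}d .$$

Rearranging proves the lemma. ∎

*Proof of Lemma 1(b):* We may assume $P\le1/4$ and $P\le\gamma\varepsilon^2$. Fix $\alpha$. By Markov's inequality, at least half of the spheres $\ell=gK_\alpha/T$ have $a_\ell\le2P\le1/2$.

On such a sphere, $h<\varepsilon$ on an open cap of radius $\varepsilon$, so $\varepsilon\sqrt{\gamma_\alpha}\le\pi/4$. Put

$$x_0=\sin^2(\varepsilon\sqrt{\gamma_\alpha}/2).$$

Then $\gamma_\alpha\varepsilon^2/5\le x_0<2P$. Also $v(x_0)\ge\varepsilon/2$ and $v(2P)=0$. By (15) and Cauchy–Schwarz,

$$I_2(\ell)\ge2\gamma_\alpha\int_{x_0}^{2P}x\,v'(x)^2dx\ge\frac{\gamma_\alpha\varepsilon^2}{2\log(2P/x_0)}\ge\frac{\gamma_\alpha\varepsilon^2}{2\log(10/w_\alpha)},$$

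where $w_\alpha=\gamma_\alpha/\gamma$.

Average over the spheres and sum over $\alpha$. Orthogonality, followed by Jensen's inequality, gives

$$P\ge\int|\nabla u|^2d\mu\ge\frac{\gamma\varepsilon^2}4\sum_\alpha\frac{w_\alpha}{\log(10/w_\alpha)}\ge\frac{\gamma\varepsilon^2}{4\sum_\alpha w_\alpha\log(10/w_\alpha)}\ge\frac{\gamma\varepsilon^2}{4\log(10N)}.\quad∎$$

### C. Proof of Theorem 3

*Step 1: The safe matrices.* Along (4), $\|\dot U\|_2\le2\sigma_1^2\sin\theta_{\max}$. By (5), $U(t)$ converges locally uniformly in $(A,U_0)$ wherever $\delta>0$ and $\det(U_{\rm opt}^HU_0)\ne0$. Its limit is continuous there and spans the optimal subspace. If the determinant vanishes initially, it vanishes for all $t$.

In case (a), a matrix with a gap is therefore safe exactly when $\det(U_{\rm opt}^HU_0)\ne0$. In case (b), the identity

$$U_{\rm opt}^HAW_0={\rm diag}(\sigma_1,\dots,\sigma_r)\,V_{\rm opt}^HW_0$$

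shows that the condition is $\det(V_{\rm opt}^HW_0)\ne0$. This also ensures that $AW_0$ has full rank, so its polar factor is continuous. Matrices without a gap are at positive distance from $A$ and do not affect the limit.

*Step 2: Perturbation of the subspace.* By invariance, take $A=\Sigma$ diagonal. Set $(k,X)=(n,U_0)$ in case (a) and $(k,X)=(p,W_0)$ in case (b). Let $X_1$ consist of the first $r$ rows of $X$, and $X_2$ of the others.

For small $\Delta$, the dominant left (case a) or right (case b) singular subspace of $\Sigma+\Delta$ is the graph of a smooth matrix function $F(\Delta)$, with $F(0)=0$. Linearizing the invariance equation for $AA^H$ or $A^HA$ gives, for $i\le r<j\le k$ and up to $O(\|\Delta\|_F^2)$,

$$F_{ji}=\frac{\sigma_i\Delta_{ji}+\sigma_j\overline{\Delta_{ij}}}{\sigma_i^2-\sigma_j^2}\ \ \text{in case (a)},\qquad F_{ji}=\frac{\sigma_j\Delta_{ji}+\sigma_i\overline{\Delta_{ij}}}{\sigma_i^2-\sigma_j^2}\ \ \text{in case (b)}. \tag{16}$$

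Terms containing $\sigma_j$ are absent when $j>p$.

The matrix $\Sigma+\Delta$ fails to be safe exactly when $X_1+F(\Delta)^HX_2$ is singular. Let $s$ be the smallest singular value of $X_1$. For a constant $C$ depending only on $\Sigma$, and all small $\varepsilon$, it follows that

$$\rho(A)\le\varepsilon\ \Longrightarrow\ s\le C\varepsilon. \tag{17}$$

*Step 3: The distance to first order.* Use the cosine–sine decomposition. Up to a common right unitary factor, $X_1=Q_1C_1$ and $X_2=Q_2C_2$, where $C_1={\rm diag}(s,c_2,\dots,c_r)$ and $C_2$ is rectangular diagonal with the corresponding sines. By invariance, $Q_1$ and $Q_2$ may be taken uniform, independent of each other and of the angles. Let $a,b$ be their first columns, with $b$ indexed by $r<j\le k$.

Hold everything except $s$ fixed, with $c_2,\dots,c_r>0$. Up to a nonzero constant factor,

$$\det(X_1+F^HX_2)=s+\overline{b^HFa}+O(s^2+\|\Delta\|_F^2). \tag{18}$$

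By (16), the linear part of $b^HFa$ is a complex-linear form in the variables $\Delta_{ji}$ and $\overline{\Delta_{ij}}$. Its norm $\lambda>0$ satisfies

$$\lambda^2=\sum_{i\le r<j\le k}|a_i|^2|b_j|^2\,\frac{\sigma_i^2+\sigma_j^2}{(\sigma_i^2-\sigma_j^2)^2}.$$

On the orthogonal complement of its kernel, this form is $\lambda$ times an isometry onto $\mathbb C$. The implicit function theorem therefore gives a zero of (18) with $\|\Delta\|_F=s/\lambda+O(s^2)$. Conversely, every zero of norm $O(s)$ has norm at least $s/\lambda-O(s^2)$. Hence

$$\rho(A)=s/\lambda+O(s^2). \tag{19}$$

*Step 4: Integration.* Integrate against the bounded density (2), with $k$ in place of $n$, and substitute $x_1=s^2=\varepsilon^2y$. By (17), only $y\le C^2$ contributes. By (19), the indicator of $\rho(A)\le\varepsilon$ tends almost everywhere to that of $y<\lambda^2$. By (3), the marginal density of $x_1$ at zero is $r(k-r)$.

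Dominated convergence gives

$$\lim_{\varepsilon\to0}\frac{\Pr\{\rho(A)\le\varepsilon\}}{\varepsilon^2}=r(k-r)\,\mathbb E\lambda^2=\sum_{i\le r<j\le k}\frac{\sigma_i^2+\sigma_j^2}{(\sigma_i^2-\sigma_j^2)^2}.$$

Taking $k=n$ proves (a), and taking $k=p$ proves (b). ∎

### D. Proof of Proposition 1

A real pencil is a circle of length $\pi$. The top exterior power of the tautological bundle restricts on it to the Möbius bundle, so it is not homotopic to a constant. As in Theorem 1, the exceptional set $E$ meets every pencil.

Let $h$ be the $\theta_{\max}$-distance to $E$, and put $H(s)=\mu\{h>s\}$. The metric $\theta_{\max}$ induces the spectral norm on tangent vectors. By duality, $\nabla h=U_\perp B$ has nuclear norm at most 1 almost everywhere. Expanding $B$ in its singular vectors gives

$$\mathbb E|b^TBa|\le m_rm_{n-r}$$

for independent uniform real unit vectors $a,b$.

For $s\ge0$ and $t>0$, let $u=\min(\max(h-s,0),t)$. The mean total variation of $u$ around a uniform pencil is at most

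$$\pi m_rm_{n-r}\,\big(H(s)-H(s+t)\big).$$

With probability at least $H(s+t)$, the pencil contains a point where $u=t$. It always contains a point where $u=0$, so its variation is then at least $2t$. Therefore

$$(1+\kappa t)\,H(s+t)\le H(s).$$

Iterating with $t=\varepsilon/k$ and letting $k\to\infty$ gives $H(\varepsilon)\le e^{-\kappa\varepsilon}$. ∎
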